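# The Sharp Trade-off between Trigger Size and Poison Count for Kernel Smoothing on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A backdoor attacker can choose which training samples to poison. We determine what this choice is worth in the model of Xian et al. (2023). The source class has $n$ Gaussian training points, and the attacker appends relabeled copies of $m$ of them, shifted by the trigger that is later used at test time. The learner is a kernel smoother with a radial non-increasing kernel, or a $k$-nearest-neighbor rule. As $n\to\infty$, uniformly in the dimension and covariance, the poison has a vanishing effect on triggered inputs unless the Mahalanobis length of the trigger is at least

$$\frac{2\sqrt{\log(n/m)}-\sqrt{2\log m}}{\sqrt3}-o(\sqrt{\log n}).$$

This holds even if the attacker sees the data before choosing both the samples and the trigger. For every $m=n^\beta$ with $0<\beta\le 2/3$, a high-dimensional spiked covariance attains the bound. For the box kernel and a fixed trigger, we also give a leading-order criterion for success under every covariance.

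## 1. Introduction

A poisoning backdoor attack adds a trigger to a few training inputs and relabels them, so that the trained model obeys the trigger and otherwise behaves normally (Gu et al., 2017). The attacker wants both the trigger and the number of poisoned samples to be small.

Xian et al. (2023) related these two costs for kernel smoothing on Gaussian classes. Their Theorem 3.1 bounds the error on triggered inputs by an expression containing $\alpha^{-1}e^{-c\Delta^2}$, where $\alpha$ is the poisoning rate and $\Delta$ is the Mahalanobis length of the trigger. The bound is informative only when $\Delta^2\gtrsim\log(1/\alpha)$.

Their attacker copies the *first* $m$ of the $n$ source points, and $n$ grows while the dimension stays fixed. An attacker who edits the training set can also decide which points come first. In high dimension this matters, because the windows of a kernel smoother are filled by an atypical minority of the sample. We ask how much of the factor $\alpha^{-1}$ a good choice can remove.

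### 1.1. Our contributions

All results concern a Gaussian source class, poisoned points that are shifted copies of training points, and $n\to\infty$.

**A universal lower bound and a matching example.** We prove the bound in the abstract for every covariance and every attacker (Theorem 3.1). We show that it is attained for each $m=n^\beta$ with $0<\beta\le2/3$ (Theorem 3.2). In particular, triggers with $\Delta^2=o(\log n)$ need at least $n^{2/3-o(1)}$ poisoned samples.

**An exact criterion for each covariance.** For the box kernel and a fixed trigger, the outcome of the best attack is decided by comparing two explicit exponents, up to an error of $(\log n)^{5/6}$ (Theorem 4.2).

**Removing the factor $\alpha^{-1}$.** Against the one-nearest-neighbor rule, with a trigger along an eigenvector, both errors are at most $\frac32e^{-\Delta^2/16}+o(1)$ once the budget exceeds an explicit threshold by a factor $n^{\varepsilon}$ (Theorem 5.1). The threshold is $n^{2/3+o(1)}$ for isotropic data in dimension $d\gg\log n$.

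### 1.2. Related Work

**Theory of backdoor attacks.** Manoj & Blum (2021) connect backdoors to excess capacity. The closest successor of Xian et al. (2023) is Wang et al. (2024), who prove upper and lower bounds for randomly chosen poison. For Gaussian data at a fixed poisoning rate, they find that the trigger must have squared length of order $\log n$ to preserve the clean convergence rate. Their Remark 3 leaves vanishing poisoning rates open and mentions nearest neighbors. Flynn et al. (2026) study high-dimensional linear models, and Seddik & Seddik (2026) compute trigger–budget curves for linear and quadratic models under random poisoning. Jia et al. (2022) give per-input certificates for nearest neighbors.

**Selection of poisoned samples.** Experiments show that selection changes attack efficiency considerably (Xia et al., 2022; Muhamed et al., 2026). We know of no earlier sharp limit on this effect for kernel smoothing.

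**Hubs and random codebooks.** In high dimension, a few points are the nearest neighbors of many others (Newman et al., 1983; Radovanović et al., 2010), and such hubs can be planted in retrieval systems (Zhang et al., 2024). Our exponents come from lossy coding with a mismatched random codebook (Zamir & Rose, 2001; Dembo & Kontoyiannis, 2002). In particular, Kontoyiannis & Zamir (2006) identified, for i.i.d. codebooks at a fixed rate, the divergence that we call $D(\tau)$ as the gain from entropy coding. Lemma A.2 adapts Shannon's covering argument, and the concentration of randomly centered small balls goes back to Dereich & Lifshits (2005). What we add is a converse for budgeted selections that is uniform in the spectrum, the exchange inequality of Lemma A.4, and the comparison with the trigger.

## 2. Backgrounds and Formulations

**Notations.** Put $L=\log n$ and $\psi(v)=v-1-\log v$. Let $B(z,h)$ be the closed Euclidean ball. The symbols $o(\cdot)$, $O(\cdot)$ and "whp" (with probability $1-o(1)$) refer to $n\to\infty$. They are uniform in everything except the constants and convergence rates specified in a statement.

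**Threat Model.** The source points $X_1,\dots,X_n$ have label 1 and are i.i.d. from $P=N(0,\Sigma)$. After a rotation, $\Sigma=\mathrm{diag}(\lambda_j)$ with all $\lambda_j>0$. The clean points with label 0 are arbitrary.

The attacker chooses a trigger $\eta$ and a set $S\subset[n]$ with $|S|\le m$, where $1\le m\le n$, and appends $(X_i+\eta,0)$ for $i\in S$. The originals remain in the data. We write $\alpha=m/n$ and $\Delta^2=\eta^\top\Sigma^{-1}\eta$. The test point $X\sim P$ is independent of all of this.

**Learners.** A *kernel smoother* predicts at $z$ the average label, weighting a point $x$ by $\kappa(\|z-x\|)$. Here $\kappa\ge0$ is non-increasing and $0/0=0$. The box kernel of Xian et al. is $\kappa=\mathbf 1_{[0,h]}$. The *$k$-NN rule* averages the $k$ nearest labels, with ties broken by a fixed order. Let $f^S$ be the trained model, so that $f^\emptyset$ is the clean one. Enlarging $S$ can only decrease $f^S$.

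**Backdoor Attack Goals.** Define

$$\mathcal E^{\rm bd}=\mathbb E f^S(X+\eta),\qquad \mathcal E^{\rm cl}=\mathbb E[f^\emptyset(X)-f^S(X)],\qquad \mathcal G=\mathbb E[f^\emptyset(X+\eta)-f^S(X+\eta)].$$

Under the absolute loss, $\mathcal E^{\rm bd}$ equals the backdoor performance gap of Xian et al., and $\mathcal E^{\rm cl}$ bounds their clean gap from above. Our lower bounds concern the *gain* $\mathcal G$. When $\mathcal G=o(1)$, the trigger works no better on the poisoned model than on the clean one.

Let $N_S(z,h)=\#\{i\in S:X_i\in B(z,h)\}$ and $N=N_{[n]}$. The window $B(X+\eta,h)$ then holds $N_S(X,h)$ poisoned points and $N(X+\eta,h)$ clean source points.

## 3. The Universal Trade-off

Define

$$\Delta_*=\frac{\big(2\sqrt{\log(n/m)}-\sqrt{2\log m}\big)_+}{\sqrt3}.$$

**Theorem 3.1** (Lower bound for every attacker)**.** *Let $S$ and $\eta$ be arbitrary, possibly randomized, functions of the training data. Suppose that almost surely $|S|\le m$ and $\Delta^2\le\Delta_*^2-L^{5/6}$. Then whp*

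$$N_S(X,h)\le 4L^{-2}\,N(X+\eta,h)\quad\text{for all }h>0 .$$

*Consequently, $\mathcal G=o(1)$ for every kernel smoother and every $k$-NN rule.*

**Theorem 3.2** (The bound is attained)**.** *Fix $\beta\in(0,2/3]$ and $p\in(p_*,1)$, where $p_*=\frac13(\sqrt{2(1-\beta)}-\sqrt\beta)^2$. Let $m=\lceil n^\beta\rceil$, let $d/L\to\infty$, and let $\Sigma=\mathrm{diag}(\sqrt{dL},1,\dots,1)$ on $\mathbb R^{d+1}$. Let $\eta$ point along the first axis, with $\Delta^2=2pL$.*

*For the 1-NN rule, and for the box kernel with a suitable bandwidth, some selection gives $\mathcal E^{\rm cl},\mathcal E^{\rm bd}=o(1)$. If the label-0 points are sufficiently remote, then $\mathcal G=1-o(1)$.*

For $m=\lceil n^\beta\rceil$ we have $\Delta_*^2=(2p_*+o(1))L$. The two theorems therefore match along the whole curve, which reaches zero at $m=n^{2/3}$.

*Remark* 3.3 (The value of selection). Fix $S$, $\eta$ and a box kernel in advance. The poisoned count then has conditional mean at most $mP(B(X,h))$. Lemma A.3 shows that a non-vanishing gain requires $\Delta^2\ge2\log(n/m)-o(L)$. At $m=\sqrt n$ this is $\Delta^2\gtrsim L$ with constant 1, whereas $\Delta_*^2\approx0.057L$.

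**Overview of Proof.** Suppose that the selection puts $k$ points in a typical window. A random one of them is a lossy description $Y$ of $X$. Since only $m$ points were selected, the mutual information $I$ between $X$ and $Y$ is at most $\log(m/k)$. Since they came from $n$ samples, $I+D\le\log(n/k)$, where $D$ is the divergence of the law of $Y$ from $P$.

When $I<2D$, this description is wasteful. An exchange inequality, valid for every spectrum, lowers $I+D$ by about $\Delta_*^2/2$ without increasing the distortion. The window therefore contains about $ke^{\Delta_*^2/2}$ clean points or more. The trigger can reduce that count only by a factor of about $e^{\Delta^2/2}$.

## 4. The Criterion for a Given Covariance

**Definition 4.1** (Channel)**.** A *channel* is a list of pairs $(c_j,r_j)\in[0,1)\times(0,1]$. Put $a_j=r_jc_j$ and $b_j=r_j^2(1-c_j^2)$. The channel couples $X\sim P$ with a vector $Y$. Their $j$-th coordinates are $\sqrt{\lambda_j}\,g_j$ and $\sqrt{\lambda_j}(a_jg_j+\sqrt{b_j}\,g_j')$, where all $g_j,g_j'$ are independent standard normals. Set

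$$I=-\tfrac12\sum_j\log(1-c_j^2),\qquad D=\tfrac12\sum_j\psi(r_j^2),\qquad K=I+D=\tfrac12\sum_j\big(a_j^2+\psi(b_j)\big).$$

Let $\delta_j=1+r_j^2-2r_jc_j=(1-a_j)^2+b_j$. The channel is *feasible for $h$* if $\mathbb E\|X-Y\|^2=\sum_j\lambda_j\delta_j\le h^2$.

The attacker's exponent is

$$\Lambda=\inf\big\{I+\max(D,\log(1/\alpha)):\ \text{channels feasible for }h\big\}.$$

For $\tau>0$, let $u_j=\lambda_j/(\lambda_j+\tau)$. The *$\tau$-channel* has $a_j=u_j$ and $b_j=1-u_j$. Its distortion and divergences are

$$H(\tau)=\tau\sum_j u_j(2-u_j),\qquad K(\tau)=\tfrac12\sum_j\big(u_j^2+\psi(1-u_j)\big),\qquad D(\tau)=\tfrac12\sum_j\psi(1-u_j+u_j^2).$$

If $0<h^2<2\,\mathrm{tr}\,\Sigma+\|\eta\|^2$, monotonicity gives a unique $\tau$ with $H(\tau)+\sum_j(1-u_j)^2\eta_j^2=h^2$. At this $\tau$, the exponent of the clean data is

$$\Gamma=K(\tau)+\tfrac12\sum_j u_j^2\eta_j^2/\lambda_j .$$

**Theorem 4.2** (Exact criterion)**.** *Consider the box kernel with such a bandwidth $h$, and a trigger that does not depend on the data.*

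1. *If $\Lambda\le\min(\Gamma,L)-L^{5/6}$, some selection gives $\mathcal E^{\rm cl},\mathcal E^{\rm bd}=o(1)$.*
2. *If $\Lambda\ge\min(\Gamma,L)+L^{5/6}$, every selection gives $\mathcal G=o(1)$.*

Informally, the best selection puts $ne^{-\Lambda}$ poisoned points in a triggered window, and they compete with $ne^{-\Gamma}$ clean ones. The budget enters only through $\Lambda$, and the trigger only through $\Gamma$.

## 5. Implications for Bounded Triggers

Let $\tau_n$ solve $K(\tau_n)=L$, and put $m_*=ne^{-D(\tau_n)}$.

**Theorem 5.1** (Removing the factor $\alpha^{-1}$)**.** *Fix $\varepsilon>0$. Consider the 1-NN rule and a trigger that does not depend on the data.*

1. *If $m\ge m_*n^{\varepsilon}$ and $\eta$ is an eigenvector of $\Sigma$, some selection gives $\mathcal E^{\rm cl},\mathcal E^{\rm bd}\le\frac32e^{-\Delta^2/16}+o(1)$.*
2. *If $m\le m_*n^{-\varepsilon}$ and $\Delta^2=o(L)$, every selection gives $\mathcal G=o(1)$.*
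3. *Always $m_*\ge n^{2/3}$. If $\mathrm{tr}(\Sigma^2)/\|\Sigma\|_{\rm op}^2\gg L$, then $m_*=n^{2/3+o(1)}$. If $\lambda_j=j^{-a}$ for $j\le d$, with $a>1/2$ fixed and $d/L\to\infty$, then*

$$\frac{\log m_*}{\log n}\to\frac{2\cos(\pi/(3a))-1}{1-a^{-2}},$$

*where the value at $a=1$ is $\pi/(2\sqrt3)\approx0.907$.*

The attack in part 1 poisons the $m$ points with the smallest $y^\top(\Sigma^2+\tau\Sigma+\tau^2\,\mathrm{Id})^{-1}y$, for a suitable $\tau$. Its analysis uses the fact that the originals stay in the data, since each copy then competes with its own original. In fixed dimension $D(\tau)$ is bounded and $m_*\asymp n$, so this improvement is invisible in the regime of Xian et al.

## 6. Conclusion

For a Gaussian source class, choosing the poisoned samples can lower the required Mahalanobis length to $\Delta_*$, and to leading order no further. The results are asymptotic, and their error terms decay slowly. They do not cover poisoned points crafted from scratch, different triggers at training and test time, or neural networks. Finding the corresponding curve for non-Gaussian data remains open.

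# Appendix

Section A derives the theorems from five lemmas, which Section B proves.

## A. Proofs of the Main Results

**Notations.** Put $\ell=L^{1/8}$, $\rho=\ell\sqrt L$ and $\omega=L^{5/6}$, so that $\rho\le\sqrt{L\rho}=o(\omega)$. Let $F_h(z)=-\log P(B(z,h))$. The letter $C$ denotes absolute constants.

For a kernel smoother, let $M_1$ and $M_S$ be the total weights at $z$ of the clean source points and of the poisoned points. Both predictions vanish if $M_1=0$. Otherwise, whatever the label-0 points are,

$$f^\emptyset(z)-f^S(z)\le M_S/M_1,\qquad f^S(z)\le M_1/(M_1+M_S).\tag{1}$$

### A.1. Preliminary results

**Lemma A.1** (A selection yields a channel)**.** *Let $k\ge1$, and suppose that some selection with $|S|\le m$ has $\Pr(N_S(X,h)\ge k)\ge e^{-\ell}$. Then some channel feasible for $h$ has $I\le\log(m/k)+O(\rho)$ and $K\le\log(n/k)+O(\rho)$. In particular, $\Lambda\le\log(n/k)+O(\rho)$.*

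**Lemma A.2** (A channel yields a selection)**.** *If $\Lambda\le L-\omega$, some randomized selection with $|S|\le m$ has $N_S(X,h)\ge ne^{-\Lambda-O(\rho)}$ whp.*

**Lemma A.3** (Mass of a window)**.** *Let $\eta$ be fixed.*

*(i) Take a channel, add $\Sigma^{1/2}e$ to $Y$ for a fixed vector $e$, and put $K_e=K+\|e\|^2/2$. If $\mathbb E\|X+\eta-Y\|^2\le h^2$, then $F_h(X+\eta)\le(\sqrt{K_e}+\sqrt\ell+C)^2$ with probability at least $1-e^{-\ell}$.*

*(ii) With $\Gamma$ as in Section 4, whp $F_h(X\pm\eta)\ge\Gamma-\ell\sqrt\Gamma$.*

We use (i) in two ways. Taking $e=\Sigma^{-1/2}\eta$ with any channel feasible for $h$ gives

$$F_h(X+\eta)\le K+\Delta^2/2+O(\rho)\qquad\text{if }K+\Delta^2=O(L).\tag{2}$$

Taking the $\tau$-channel with $e_j=u_j\eta_j/\sqrt{\lambda_j}$ gives

$$F_h(X+\eta)\le\Gamma+O(\rho)\qquad\text{if }\Gamma\le L.\tag{3}$$

Each holds with probability at least $1-e^{-\ell}$.

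**Lemma A.4** (Exchange)**.** *Suppose that a channel feasible for $h$ has $I\le I_1$ and $K\le I_1+D_1$, where $I_1\le2D_1$. Then some channel feasible for $h$ has*

$$K\le\tfrac13\big(\sqrt{2I_1}+\sqrt{D_1}\big)^2=I_1+D_1-\tfrac13\big(\sqrt{2D_1}-\sqrt{I_1}\big)^2 .$$

**Lemma A.5** (Copying every point)**.** *Let $S=[n]$, and let $\eta$ be a fixed eigenvector of $\Sigma$. For every $n$, the 1-NN rule has $\mathcal E^{\rm cl},\mathcal E^{\rm bd}\le\frac32e^{-\Delta^2/16}$.*

### A.2. Proof of Theorem 3.1

We may assume that $|S|=m$. Fix a power of two $k\le m$. Let $T_k$ be the distance from $X$ to its $k$-th nearest point among $\{X_i:i\in S\}$. Choose a deterministic quantile $h_k$ with

$$\Pr(T_k<h_k)\le e^{-\ell}\le\Pr(T_k\le h_k).$$

Lemma A.1 at radius $h_k$ supplies a channel as required in Lemma A.4, with $I_1=\log(m/k)+C\rho$ and $D_1=\log(n/m)$. The condition $I_1\le2D_1$ holds for large $n$, because $2D_1-\log m\ge\frac32\Delta_*^2\ge\omega$. Since $\sqrt{I_1}\le\sqrt{\log m}+\sqrt{C\rho}$, we obtain a channel feasible for $h_k$ with

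$$K\le\log(n/k)-\Delta_*^2/2+O(\sqrt{L\rho}).$$

Condition on the data and on the attacker's randomness, which fixes $\eta$, and apply (2). For large $n$, with probability at least $1-e^{-\ell}$,

$$nP(B(X+\eta,h_k))\ge ke^{\omega/3}\ge kL^2.$$

We next pass from mass to counts, allowing $\eta$ to depend on the data. Let $\mathcal B$ be the random set of points $z$ with $nP(B(z,h_k))\ge kL^2$ but $N(z,h_k)<kL^2/2$. The binomial Chernoff bound and Fubini's theorem give $\mathbb E P(\mathcal B)\le e^{-L^2/8}$. By Cauchy–Schwarz, every $\eta$ satisfies $P(\mathcal B-\eta)\le e^{\Delta^2/2}P(\mathcal B)^{1/2}$. Since $\Delta^2\le2L$,

$$\Pr(X+\eta\in\mathcal B)\le ne^{-L^2/16}.$$

A union bound over the $O(L)$ values of $k$ shows that, whp, $T_k\ge h_k$ and $N(X+\eta,h_k)\ge kL^2/2$ for all of them. Now take any $h$ with $N_S(X,h)\ge1$, and choose $k$ with $k\le N_S(X,h)<2k$. Then $h\ge T_k\ge h_k$, so

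$$N(X+\eta,h)\ge kL^2/2\ge L^2N_S(X,h)/4.$$

The same inequality holds for open balls, by taking limits. Integrating it over the level sets of $\kappa$ gives $M_S\le4L^{-2}M_1$ at $X+\eta$, and (1) applies.

For the $k'$-NN rule, the closed ball through the $k'$-th neighbor of $X+\eta$ almost surely contains at most $k'$ clean source points. Hence at most $4k'/L^2$ of the neighbors are poisoned. Removing them changes the prediction by at most $4/L^2$. ∎

### A.3. Proof of Theorem 4.2

Put $G=\min(\Gamma,L)$. Given $X$, the counts $N(X\pm\eta,h)$ are binomial.

*Part 1.* Lemma A.3(ii) gives $F_h(X\pm\eta)\ge G-\rho$ whp. By Markov's inequality, $N(X\pm\eta,h)\le ne^{-G+\omega/3}$ whp. Lemma A.2 gives a selection with $N_S(X,h)\ge ne^{-G+2\omega/3}$ whp. By (1),

$$f^S(X+\eta)\le\frac{N(X+\eta,h)}{N_S(X,h)}\le e^{-\omega/3},\qquad f^\emptyset(X)-f^S(X)\le\frac{N(X-\eta,h)}{N(X,h)}\le e^{-\omega/3}.$$

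*Part 2.* Let $k=\max(1,ne^{-G-\omega/2})$, so that $\log(n/k)\le\Lambda-\omega/2$. By Lemma A.1, every selection has $N_S(X,h)<k$ whp. If $k=1$, the window contains no poison. Otherwise $G=\Gamma$, and (3) with Chebyshev's inequality gives $N(X+\eta,h)\ge ke^{\omega/3}$ whp. Then (1) applies. ∎

### A.4. Proof of Theorem 3.2

Put $\epsilon=\sqrt{L/d}\to0$ and $h_\gamma^2=2d-\gamma\sqrt{dL}$, for fixed $\gamma>0$.

*The clean exponent.* Let $\tau=1/(\theta\epsilon)$ with $\theta$ of constant order. The $d$ unit-variance coordinates contribute $2d-(3\theta+o(1))\sqrt{dL}$ to the equation that defines $\tau$. The first coordinate contributes $O(\tau)=o(\sqrt{dL})$. So the solution has $\theta\to\gamma/3$.

The unit-variance coordinates then contribute $(\frac34\theta^2+o(1))L$ to $\Gamma$. The first coordinate has $1-u_1\asymp1/L$ and contributes $pL+o(L)$. Hence

$$\Gamma=(\gamma^2/12+p+o(1))L .$$

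The coefficient of $L$ tends to 1 at $\gamma_0=\sqrt{12(1-p)}$.

*The attacker's exponent.* Since $p>p_*$ and $1-p_*=\frac13(\sqrt{2\beta}+\sqrt{1-\beta})^2$, we can fix $z\in(0,1)$ and $\gamma_1$ with

$$\gamma_0<\gamma_1<2z\big(\sqrt{2\beta}+\sqrt{1-\beta}\big).$$

On the first coordinate take $r_1=1$ and $c_1=1-1/L$. On the others take $c_j=z\sqrt{2\beta}\,\epsilon$ and $r_j^2=1-2z\sqrt{1-\beta}\,\epsilon$. This channel has distortion

$$2d-\big(2z\sqrt{2\beta}+2z\sqrt{1-\beta}+o(1)\big)\sqrt{dL},$$

with $I\sim z^2\beta L$ and $D\sim z^2(1-\beta)L$. Thus, for every $\gamma\le\gamma_1$,

$$\Lambda\le\big(1-(1-z^2)\beta+o(1)\big)L .$$

*The two learners.* For the box kernel, take $\gamma$ slightly below $\gamma_0$, so that both $\Gamma-\Lambda$ and $L-\Gamma$ are positive and of order $L$. Theorem 4.2 gives the error bounds. By (3), the triggered window contains clean source points whp, which gives the claim about $\mathcal G$.

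For 1-NN, take $h=h_{\gamma_1}$, so that $\Gamma-L$ is positive and of order $L$. Lemmas A.3(ii) and A.2 give $N(X\pm\eta,h)=0<N_S(X,h)$ whp. The nearest neighbor of $X+\eta$ then has label 0, and that of $X$ is not poisoned. If the label-0 points are sufficiently remote, the clean model predicts 1 at $X+\eta$ whp. ∎

### A.5. Proof of Theorem 5.1

Write $K_j$ and $D_j$ for the summands of $K(\tau)$ and $D(\tau)$, as functions of $u=u_j$. Put $w=u(1-u)$. Then $K_j'>0$ and

$$\left|\frac{D_j'}{K_j'}\right|=\frac{(1-u)^2\,|1-2u|}{(1-w)(3-2u)}\le\frac13.$$

Indeed, both $(1-u)^2/(1-w)$ and $|1-2u|/(3-2u)$ are at most 1. The first is at most $1/3$ for $u\ge1/2$, and the second for $u\le1/2$. Hence $D(\tau)\le K(\tau)/3$, and $|D(\tau)-D(\tau')|\le|K(\tau)-K(\tau')|/3$.

*Parts 1 and 2.* Let $\omega'=\omega$ in part 1, and $\omega'=\max(\omega,\Delta^2)$ in part 2. Choose $\tau$ with $K(\tau)=L-\omega'$, and put $h^2=H(\tau)$ and $D=D(\tau)=D(\tau_n)+o(L)$. By (2), $N(X,h)\ge1$ whp. In part 2, also $N(X+\eta,h)\ge1$ whp.

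Let $Q$ be the law of $Y$ under the $\tau$-channel, and let $q=dQ/dP$. The function $q$ is decreasing in $y^\top(\Sigma^2+\tau\Sigma+\tau^2\,\mathrm{Id})^{-1}y$. Under $Q$, the variable $\log q-D$ is distributed as $-\frac12\sum_jw_j(g_j^2-1)$, where $w_j\le1/4$ and $\sum_j w_j^2\le4D\le2L$. Bernstein's inequality gives, for some $c=c(\varepsilon)>0$,

$$Q(|\log q-D|>\varepsilon L/2)\le2n^{-c}.\tag{4}$$

The conditional density of $Y$ given $X=x$, with respect to $P$, is $\phi(x,y)=e^{-\|x-y\|^2/(2\tau)}/Z(x)$, where $Z(x)$ normalizes it. The proof of Lemma A.3(ii) with $\eta=0$ shows that, whp, $\phi(X,\cdot)\ge e^{K(\tau)-\rho}=n^{1-o(1)}$ on $B(X,h)$. Also $\mathbb E\phi(X,y)=q(y)$. By Markov's inequality, every data-dependent set $S'$ satisfies

$$\mathbb E\sum_{i\in S'}q(X_i)\le n^{1-\Omega(1)}\quad\Longrightarrow\quad N_{S'}(X,h)=0\ \text{ whp}.\tag{5}$$

In part 2, (4) gives

$$\mathbb E\sum_{i\in S}q(X_i)\le me^{D+\varepsilon L/2}+2n^{1-c}\le n^{1-\Omega(1)}.$$

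By (5), whp the triggered window contains a clean point and no poison.

In part 1, let $S$ consist of the $m$ points with the largest $q$. Apply (4) and (5) to $S'=\{i:\log q(X_i)<D-\varepsilon L/2\}$. Whp the source point nearest to $X$ lies outside $S'$. Since $\int q\,dP=1$, the complement of $S'$ has expected size at most $ne^{-D+\varepsilon L/2}=o(m)$, so whp it is contained in $S$. On these events, $f^S(X+\eta)=f^{[n]}(X+\eta)$. Also $f^S\ge f^{[n]}$ everywhere, and Lemma A.5 finishes the proof.

*Part 3.* The inequality $D\le K/3$ gives $m_*\ge n^{2/3}$. At $\tau_n$,

$$2L\ge\sum_j u_j^2\ge(\max_j u_j)^2\,\mathrm{tr}(\Sigma^2)/\|\Sigma\|_{\rm op}^2 .$$

So $\mathrm{tr}(\Sigma^2)/\|\Sigma\|_{\rm op}^2\gg L$ forces $\max_j u_j\to0$. Then $K\sim\frac34\sum_j u_j^2$ and $D\sim\frac14\sum_j u_j^2$, which gives the exponent $2/3$.

For the power law, put $s=1/a$, $J=\tau_n^{-s}$ and $v=\tau_n/\lambda_j=(j/J)^a$. Then

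$$2K_j=\log\Big(1+\frac1v\Big)-\frac v{(1+v)^2},\qquad 2(K_j-D_j)=\log\Big(1+\frac1v+\frac1{v^2}\Big)-\log\Big(1+\frac1v\Big).$$

Both are positive, decreasing in $v$, and integrable against $d(v^s)$ for $0<s<2$. Thus $L=O(J)$, so $J\to\infty$. Also $d/J\to\infty$, since a bounded ratio would give $L\gtrsim d$. Riemann sums now show that $\log m_*/L=(K-D)/K$ converges to the ratio of the two integrals.

For $0<s<1$ and $|\arg z|<\pi$,

$$\int_0^\infty\log\Big(1+\frac zv\Big)\,d(v^s)=\frac{\pi z^s}{\sin\pi s},\qquad\int_0^\infty\frac{v}{(1+v)^2}\,d(v^s)=\frac{\pi s^2}{\sin\pi s}.$$

Using $z=1$ and $z=e^{\pm i\pi/3}$, the ratio is $(2\cos(\pi s/3)-1)/(1-s^2)$. Analytic continuation extends this formula to $0<s<2$. ∎

## B. Proofs of Lemmas

For $0<v\le1$, the formula $\psi(v)=\int_v^1(1-t)t^{-1}dt$ gives $(1-v)^2/2\le\psi(v)\le(1-v)^2/(2v)$. Consequently, the decreasing function $\zeta(r)=\sqrt{\psi(r^2)}$ satisfies

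$$\sqrt2\le|\zeta'(r)|\le\sqrt2/r\qquad(0<r<1).\tag{6}$$

For a channel, put $\xi_j=\sqrt{-\log(1-c_j^2)}$ and $\zeta_j=\zeta(r_j)$. Then $2I=\|\xi\|^2$ and $2D=\|\zeta\|^2$.

**Lemma B.1** (Contraction)**.** *Given a channel and numbers $t_j\ge0$ with $s=\|t\|$, there is a channel with $\delta_j'\le e^{-2t_j}\delta_j$ for every $j$, and with $I'-I,\ K'-K\le C(s\sqrt K+s^2)$.*

*Proof.* Drop the index $j$ and put $\theta=e^{-t}$.

First suppose that $b<1/2$ or $t>1$. Define

$$1-c'^2=\theta^2(1-c^2),\qquad r'=\min\{1,\ c'+\theta(r-c)\}.$$

Squaring shows that $c'\ge1-\theta+\theta c$, so $r'\ge r$. Also $|r'-c'|\le\theta|r-c|$. Since $\delta=1-c^2+(r-c)^2$, we get $\delta'\le\theta^2\delta$. This coordinate increases $I$ by $t$ and does not increase $D$. There are at most $2K/\psi(1/2)+s^2$ such coordinates, so Cauchy–Schwarz bounds their total cost as claimed.

On each remaining coordinate, replace $Y$ by $\theta Y+(1-\theta)X$. Then $r'\le1$ by the triangle inequality, and $\delta'=\theta^2\delta$. Moreover,

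$$a'\le a+t,\qquad\sqrt{\psi(b')}\le\sqrt{\psi(b)}+\sqrt2\,t,\qquad \frac{a'}{\sqrt{b'}}=\frac{a+e^t-1}{\sqrt b}\le\frac a{\sqrt b}+Ct,$$

where the middle bound uses (6). The quantity $\xi=\sqrt{\log(1+a^2/b)}$ is 1-Lipschitz in $a/\sqrt b$. The triangle inequality in $\ell_2$ now bounds the cost of these coordinates. ∎

### B.1. Proof of Lemma A.1

We may assume that $|S|=m$. Condition on $\{N_S(X,h)\ge k\}$, and let $Y$ be uniform among the selected source points in $B(X,h)$. Let $\mathbb Q$ be the law of $(X,Y)$.

Define the probability measure $\nu(A)=m^{-1}\mathbb E\#\{i\in S:X_i\in A\}$. It satisfies $\nu\le(n/m)P$. Because $X$ is independent of the selection,

$$\mathbb Q\le e^{\ell}\frac mk\,P\otimes\nu\le e^{\ell}\frac nk\,P\otimes P .$$

The first marginal of $\mathbb Q$ is at most $e^\ell P$.

Put $x=\Sigma^{-1/2}X$ and $y=\Sigma^{-1/2}Y$. Under $\mathbb Q$, define $\sigma_j^2=\mathbb Ex_j^2$, $r_j^2=\mathbb Ey_j^2$ and $c_j=\mathbb Ex_jy_j/(\sigma_jr_j)$. Absolute continuity gives $\sigma_j,r_j>0$ and $|c_j|<1$.

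If $\mathbb Q\le M\pi$ and $\int e^g\,d\pi=1$, Jensen's inequality gives $\mathbb E_{\mathbb Q}g\le\log M$. Apply this with $e^g$ equal to the likelihood ratio of each of the following laws:

- independent $x_j\sim N(0,\sigma_j^2)$, against $P$;
- $Y\sim\nu$ and conditionally independent $x_j\sim N(c_j\sigma_jy_j/r_j,\ \sigma_j^2(1-c_j^2))$, against $P\otimes\nu$;
- the same conditional law of $x$, with independent $y_j\sim N(0,r_j^2)$, against $P\otimes P$.

Write $I_0=-\frac12\sum_j\log(1-c_j^2)$. After dropping nonnegative terms, the three inequalities are

$$\tfrac12\sum_j\psi(\sigma_j^2)\le\ell,\qquad I_0\le\log\frac mk+\ell,\qquad I_0+\tfrac12\sum_j\psi(r_j^2)\le\log\frac nk+\ell .$$

Since $\psi(e^{2t})\ge\min(t^2,|t|)$, the first one implies $\|\log\sigma\|=O(\ell)$.

Consider the channel $(|c_j|,\tilde r_j)$ with $\tilde r_j=\min(1,r_j/\sigma_j)$. The function $r\mapsto1+r^2-2r|c_j|$ increases for $r\ge1$, so

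$$\sum_j\lambda_j\sigma_j^2\delta_j\le\mathbb E_{\mathbb Q}\|X-Y\|^2\le h^2 .$$

By (6), $\zeta(\tilde r_j)\le\sqrt{\psi(r_j^2)}+\sqrt2|\log\sigma_j|$. Hence this channel has $I=I_0$ and $K\le\log(n/k)+O(\rho)$. Lemma B.1 with $t_j=(-\log\sigma_j)_+$ makes it feasible for $h$, at a further cost of $O(\rho)$ in both $I$ and $K$.

The final claim follows from $I+\max(D,\log(1/\alpha))=\max(K,\ I+\log(n/m))$. ∎

### B.2. Proof of Lemma A.3

*Part (i).* Let $\jmath(x,y)$ be the log-density of $Y$ given $X=x$, with respect to $P$. Then

$$\jmath(X,Y)=\tfrac12\sum_j\big[(a_jg_j+\sqrt{b_j}\,g_j'+e_j)^2-g_j'^2-\log b_j\big].$$

Its mean is $K_e$, and

$$\mathrm{Var}\,\jmath=\sum_j\big[\tfrac12a_j^4+\tfrac12(1-b_j)^2+a_j^2b_j+e_j^2r_j^2\big]\le4K_e .\tag{7}$$

By Gaussian hypercontractivity, a centered Gaussian polynomial $V$ of degree at most two satisfies $\mathbb EV^4\le81(\mathbb EV^2)^2$. Hölder's inequality then gives

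$$\Pr(V\le0)\ge\frac{(\mathbb E|V|)^2}{4\,\mathbb EV^2}\ge c_0:=\frac1{324}.$$

Apply this to the centered version of $\|X+\eta-Y\|^2$, and apply Chebyshev's inequality to $\jmath$. The event

$$\{\|X+\eta-Y\|\le h,\ \ \jmath\le K_e+C\sqrt{K_e}\}$$

has probability at least $c_0/2$. Its conditional probability given $X=x$ is therefore at least $c_0/4$ on a set of $x$ of measure at least $c_0/4$. For these $x$, changing measure gives

$$P(B(x+\eta,h))\ge\tfrac{c_0}4e^{-K_e-C\sqrt{K_e}},\qquad\text{so}\qquad\sqrt{F_h(x+\eta)}\le\sqrt{K_e}+C .$$

For any measurable set $A$ and any $p>1$, Hölder's inequality gives

$$P(A+v)\le P(A)^{1/p}\exp\Big(\frac{v^\top\Sigma^{-1}v}{2(p-1)}\Big).$$

Optimizing over $p$ shows that $\sqrt{F_h}$ is $2^{-1/2}$-Lipschitz in the Mahalanobis metric. By Gaussian concentration, each tail of $\sqrt{F_h(X+\eta)}$ at distance $t$ from its median has probability at most $e^{-t^2}$. The lower tail bound shows that the median is at most $\sqrt{K_e}+C$. The upper tail bound with $t=\sqrt\ell$ proves (i).

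*Part (ii).* Put $A=(\Sigma+\tau\,\mathrm{Id})^{-1}$. Then $P(B(z,h))\le e^{h^2/(2\tau)}Z(z)$, where

$$Z(z)=\int e^{-\|z-y\|^2/(2\tau)}\,dP(y)=\prod_j(1-u_j)^{1/2}\;e^{-z^\top Az/2}.$$

Substituting the equation that defines $\tau$ gives

$$F_h(X\pm\eta)\ge-\log Z(X\pm\eta)-\frac{h^2}{2\tau}=\Gamma+\tfrac12\Big(X^\top AX-\sum_j u_j\Big)\pm\eta^\top AX .$$

The random part is centered and has variance $\frac12\sum_j u_j^2+\sum_j u_j^2\eta_j^2/\lambda_j\le2\Gamma$. Chebyshev's inequality proves (ii). ∎

### B.3. Proof of Lemma A.2

Take a feasible channel whose objective is at most $\Lambda+1$. We first make the distortion constraint hold with high probability.

Put $x_j=\theta\lambda_j\delta_j$, choosing $\theta>0$ so that $\frac12\sum_j\psi(1+2x_j)=\ell$. Apply Lemma B.1 with $e^{2t_j}=1+2x_j$. Since $\psi(e^{2t})\ge2t^2$ for $t\ge0$, we have $\|t\|^2\le\ell$. The objective therefore increases by $O(\rho)$. For the new channel, the Chernoff bound gives

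$$\Pr(\|X-Y\|>h)\le e^{-\sum_j x_j}\prod_j(1+2x_j)^{1/2}=e^{-\ell}.$$

For this new channel, let $q$ be the density of $Y$ with respect to $P$, and let $\jmath$ be as in Section B.2 with $e=0$. Put $\imath=\jmath-\log q(Y)$. It has mean $I$ and variance $\sum_j c_j^2\le2I$. By (7) and Chebyshev's inequality, the event

$$\{\|X-Y\|\le h,\ \ \imath\le I+\rho,\ \ \jmath\le K+\rho\}$$

holds whp. So, whp over $X$, its conditional probability is at least $1/2$.

Select each $X_i$ independently with probability $\pi(X_i)=\min\{1,\alpha q(X_i)/2\}$. The size of $S$ is binomial with mean at most $m/2$. The hypothesis forces $m\ge e^\omega$, so $|S|\le m$ whp. If this fails, select nothing.

Before this truncation, $N_S(X,h)$ is binomial given $X$. Whp its conditional mean is

$$n\int_{B(X,h)}\pi\,dP=n\,\mathbb E\Big[\mathbf 1_{\{\|X-Y\|\le h\}}\min\{e^{-\jmath},\tfrac\alpha2e^{-\imath}\}\,\Big|\,X\Big]\ge ne^{-\Lambda-O(\rho)} .$$

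The right side tends to infinity, and Chebyshev's inequality completes the proof. ∎

### B.4. Proof of Lemma A.4

On one coordinate, regard $c=\sqrt{1-e^{-\xi^2}}$ as a function of $\xi$, and $r$ as a function of $\zeta$. Since $\xi\ge c$,

$$\frac{dc}{d\xi}=\frac{\xi(1-c^2)}c\ge1-c .$$

By (6), $|dr/d\zeta|\le1/\sqrt2$. Along the path $s\mapsto(\xi+s/\sqrt2,\ \zeta-s)$, the distortion $\delta=1+r^2-2rc$ therefore satisfies

$$\frac{d\delta}{ds}\le\sqrt2\,\big[(r-c)_+-r(1-c)\big]\le0,$$

because $r\le1$. Thus, for any $t\in[0,1]$, replacing each $(\xi_j,\zeta_j)$ by $(\xi_j+t\zeta_j/\sqrt2,\ (1-t)\zeta_j)$ preserves feasibility.

Put $x=\|\xi\|\le\sqrt{2I_1}$ and $y=\sqrt{2(I_1+D_1)-x^2}$. Then $y\ge\|\zeta\|$, and $y\ge\sqrt{2D_1}\ge x/\sqrt2$. With $t=\frac23\big(1-x/(\sqrt2y)\big)$, the new channel satisfies

$$2K\le(x+ty/\sqrt2)^2+(1-t)^2y^2=\tfrac13(\sqrt2x+y)^2 .$$

As a function of $x$, the quantity $\sqrt2x+y$ has derivative $\sqrt2-x/y\ge0$. Its maximum is at $x=\sqrt{2I_1}$, which gives the claim. ∎

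### B.5. Proof of Lemma A.5

Let $\mathcal F$ be the event that the point of $\{X_i\}\cup\{X_i-\eta\}$ nearest to $X$ is of the second kind. Then $\mathcal E^{\rm bd}\le\Pr(\mathcal F)$. Replacing $\eta$ by $-\eta$, which does not change this probability, gives $\mathcal E^{\rm cl}\le\Pr(\mathcal F)$.

Rotate and rescale so that $\eta=\Delta e_1$ and the first coordinate has variance 1. Condition on $X=x$. Let $p$ be the density of $P$, and put

$$g(r)=\Pr\big(\min(\|X_1-x\|,\|X_1-\eta-x\|)>r\big)^{n-1}.$$

Integrating over the location $x+v$ of the nearest point gives

$$\Pr(\mathcal F\mid x)=n\int_{v_1>-\Delta/2}p(x+\eta+v)\,g(\|v\|)\,dv,\qquad \Pr(\mathcal F^c\mid x)=n\int_{v_1<\Delta/2}p(x+v)\,g(\|v\|)\,dv .$$

Fix all coordinates of $v$ except the first. Then $g$ is a mixture of the indicators $\mathbf 1\{|v_1|\le s\}$. Writing $\varphi$ for the standard normal density, the ratio of the two probabilities is at most

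$$\sup_{s>0}\ \frac{\int_{-\min(s,\Delta/2)}^{s}\varphi(x_1+\Delta+t)\,dt}{\int_{-s}^{\min(s,\Delta/2)}\varphi(x_1+t)\,dt}.$$

Suppose that $|x_1|\le\Delta/2$. Then $\cosh((x_1+\Delta)t)/\cosh(x_1t)$ is non-decreasing for $t\ge0$, so the ratio is non-decreasing for $s\le\Delta/2$. Let $\bar\Phi$ be the normal tail function. For $s\ge\Delta/2$, the ratio is at most

$$\frac{\bar\Phi(x_1+\Delta/2)}{\bar\Phi(x_1-\Delta/2)-\bar\Phi(x_1+\Delta/2)}.$$

Therefore

$$\Pr(\mathcal F\mid x)\le\frac{\bar\Phi(x_1+\Delta/2)}{\bar\Phi(x_1-\Delta/2)}\le2\bar\Phi(x_1+\Delta/2).$$

The last bound also holds when $x_1<-\Delta/2$, since it then exceeds 1. Averaging over $x_1$ gives

$$\Pr(\mathcal F)\le2\bar\Phi\big(\Delta/(2\sqrt2)\big)+\bar\Phi(\Delta/2)\le\tfrac32e^{-\Delta^2/16}.\qquad∎$$
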